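# On the Privacy of Counts and Ranks in Threshold Testing without a Cutoff

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized private threshold testing (GPTT) compares any number of noisy queries with one noisy threshold. Chen and Machanavajjhala showed that it is not differentially private and that it can be used to reconstruct data. Their attacks depend on seeing *which* queries were positive. We ask what is revealed by *how many* were.

We show that the exact number of positive answers, with no further noise, satisfies $\max(\epsilon_1,2\epsilon_2)$-differential privacy for any number of queries. Here $\epsilon_1$ and $\epsilon_2$ are the parameters of the threshold noise and the query noise. Equivalently, GPTT becomes private once its output is shuffled. The bound is exact when $\epsilon_1\ge2\epsilon_2$ and within a factor of two otherwise. The same method shows that the halting time of the sparse vector technique is private with noise independent of the cutoff. It also shows that any $m$ entries of a ranking by Laplace-perturbed scores cost $O(m)$ times as much privacy as the top entry, wherever they lie. This yields private permutation $p$-values with noise independent of the number of permutations, and rankings that are private against small coalitions with optimal error.

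## 1 Introduction

The sparse vector technique (SVT) [7, 8] compares a stream of queries of sensitivity $\Delta$ with a threshold. It perturbs the threshold once, with Laplace noise of scale $\Delta/\epsilon_1$, and each query with noise of scale $\Delta/\epsilon_2$. If it halts after $c$ positive answers, it is $(\epsilon_1+2c\epsilon_2)$-differentially private [14]. For a fixed budget, the query noise therefore grows with $c$.

Several papers used noise that does not depend on $c$ [3, 13, 17]. Chen and Machanavajjhala [4] called the resulting algorithm *generalized private threshold testing* (GPTT). They showed that it has no finite privacy parameter and gave a reconstruction attack. (Their proof for finite $\epsilon_2$ contains an error, but the conclusion stands [14, 18].) Their counterexample uses two equal blocks of queries whose values are exchanged between neighboring databases, so the *number* of positive answers has the same distribution on both. Is that number always private?

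There is reason to doubt it. One record can move all $n$ queries and change the expected count by $\Theta(n)$, and no noise is added to the count. The existing arguments that we know of do not settle the question. Summing the bound of [14] over outputs with $k$ positives gives only $\epsilon_1+2\min(k,n-k)\epsilon_2$. Amplification by shuffling [9] assumes that a record affects one of the shuffled messages, whereas here it affects all of them.

The closest argument is the quantile argument used by Kim and Schrab [12]. For fixed query noise, the $k$-th largest noisy answer has sensitivity $\Delta$, so the event "at least $k$ positives" costs only $\epsilon_1$. However, the probability of *exactly* $k$ positives is a difference of two such probabilities, and multiplicative bounds do not survive subtraction.

We answer the question affirmatively. Our contributions are as follows.

- **The count is private.** The number of positive answers of GPTT is $\max(\epsilon_1,2\epsilon_2)$-differentially private (Theorem 1). At the noise levels of [3] and [13], it meets the budgets that those papers claimed for the whole output.
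- **The halting time is private.** The position of the $c$-th positive answer is $(\max(\epsilon_1,\epsilon_2)+2\epsilon_2)$-differentially private for every $c$ (Theorem 2). The analysis of [14] gives $\epsilon_1+2c\epsilon_2$.
- **The bound and the choice of noise are sharp.** The count costs exactly $\epsilon_1$ if and only if $\epsilon_1\ge2\epsilon_2$. A positive log-concave density can serve as query noise if and only if its logarithm is Lipschitz, so Gaussian and Gumbel noise both fail (Theorem 3).
- **Every position of a noisy ranking is private.** Sort the queries after adding Laplace noise of scale $\Delta/\lambda$. Any one entry of the ranking is $3\lambda$-differentially private, and any $m$ adaptively chosen entries are $4m\lambda$-differentially private (Theorem 4). Analyses of top-$k$ selection [5, 16] reach position $k$ by paying for all positions above it, at a pure privacy cost of $2k\lambda$. We apply our bound to permutation tests and to ranking in the presence of coalitions.

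**Organization:** Section 2 fixes notation. Section 3 analyzes the count and the halting time, and Section 4 proves lower bounds. Section 5 treats rankings and their applications.

## 2 Preliminaries

**Databases and Queries:** Two databases are neighbors if one is obtained from the other by adding a record. We rescale so that every query has sensitivity $\Delta=1$. For neighbors $D,D'$ we write
$$q_i=q_i(D),\qquad d_i=q_i(D')-q_i(D)\in[-1,1].$$
The queries are *monotone* if $d\in[0,1]^n\cup[-1,0]^n$ for every neighboring pair. Every pair $(q,d)\in\mathbb R^n\times[-1,1]^n$ can occur: use the queries $D\mapsto q_i+d_i|D|$ on databases of sizes zero and one.

**Differential Privacy:**

**Definition 1.** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-differentially private if
$$\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$$
for all neighbors $D,D'$ and all events $E$. When $\delta=0$ we call it $\epsilon$-differentially private.

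**Noise:**

**Definition 2.** A positive function $g$ on $\mathbb R$ is *$\lambda$-log-Lipschitz* if $g(x)\le e^{\lambda|x-y|}g(y)$ for all $x,y$.

The density $\frac\lambda2e^{-\lambda|x|}$ of $\mathrm{Lap}(1/\lambda)$ is log-concave and $\lambda$-log-Lipschitz, and so is its survival function. We write $g$, $G$ and $\bar G=1-G$ for the density, distribution function and survival function of the query noise.

**Two Standard Results:** Section 5 uses the following facts.

**Fact 1** ([1, Proposition 8.1.8]). *Let $u:\mathbb R^n\times[0,1]\to\mathbb R^n$ be bounded and Lipschitz. Let $(p_t)$ be a weakly continuous family of probability densities with $\partial_tp+\operatorname{div}(pu)=0$ in the sense of distributions. If $x(0)\sim p_0$ and $\dot x=u(x,t)$, then $x(t)\sim p_t$ for all $t$.*

**Fact 2** ([2]). *Suppose that for each $i\le m$, the densities of $P_i$ and $Q_i$ are within a factor $e^\eta$ of each other. Then the product measures satisfy $P(E)\le e^\epsilon Q(E)+\delta$ for every event $E$ and every $\delta\in(0,1)$, where $\epsilon=m\eta^2/2+\eta\sqrt{2m\log(1/\delta)}$.*

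## 3 Counting the Positive Answers

Algorithm 1 runs GPTT unchanged and returns only the number of positive answers. Releasing this number is equivalent to releasing the answers in a uniformly random order.

> **Algorithm 1: Counting GPTT**
>
> **Input:** database $D$, queries $q_1,\dots,q_n$, threshold $\theta$, parameters $\epsilon_1,\epsilon_2$
>
> 1. $\tilde\theta\gets\theta+\mathrm{Lap}(1/\epsilon_1)$
> 2. $Y_i\gets q_i(D)+\mathrm{Lap}(1/\epsilon_2)$, independently for each $i$
> 3. Return $N=|\{i:Y_i\ge\tilde\theta\}|$

### 3.1 Privacy Analysis of the Count

**Theorem 1.** *For every $n$, Algorithm 1 is $\max(\epsilon_1,2\epsilon_2)$-differentially private. For monotone queries it is $\max(\epsilon_1,\epsilon_1/2+\epsilon_2)$-differentially private.*

The count equals $k$ when $\tilde\theta$ falls in the gap between the $k$-th and $(k+1)$-th largest noisy answers. We move the queries continuously from $q$ to $q+d$ and follow this gap. A short gap may close quickly. But the two queries at its ends were almost as likely to appear in the opposite order, in which case it opens just as quickly. The first lemma measures this cancellation.

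Given densities $g_1,\dots,g_n$, a vector $d\in[-1,1]^n$ and a point $x\in\mathbb R^n$, define
$$w_\sigma(x)=\prod_{k=1}^n g_{\sigma(k)}(x_k),\qquad u_k(x)=\frac{\sum_\sigma d_{\sigma(k)}w_\sigma(x)}{\sum_\sigma w_\sigma(x)},\tag{1}$$
where $\sigma$ ranges over permutations of $\{1,\dots,n\}$. Suppose that $Y_i\sim g_i$ are independent, $X_1>\dots>X_n$ are their sorted values, and $X_k=Y_{\sigma(k)}$. Then $(X,\sigma)$ has joint density $w_\sigma(x)$ on decreasing vectors $x$. Hence
$$u_k(X)=\mathbb E[d_{\sigma(k)}\mid X].\tag{2}$$

**Lemma 1.** *Let every $g_i$ be $\lambda$-log-Lipschitz. For all $x$, all $k\ne l$ and all real $A,B$,*
$$|Au_k(x)+Bu_l(x)|\le\max\bigl\{|A+B|,\ |A-B|\tanh(\lambda|x_k-x_l|)\bigr\}.$$

*Proof.* Pair each $\sigma$ with the permutation $\sigma'$ obtained by exchanging the values $i=\sigma(k)$ and $j=\sigma(l)$. We have
$$\left|\log\frac{w_\sigma}{w_{\sigma'}}\right|=\left|\log\frac{g_i(x_k)g_j(x_l)}{g_i(x_l)g_j(x_k)}\right|\le2\lambda|x_k-x_l|.$$
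So $\rho=(w_\sigma-w_{\sigma'})/(w_\sigma+w_{\sigma'})$ satisfies $|\rho|\le\tanh(\lambda|x_k-x_l|)$. The weighted average of $Ad_{\sigma(k)}+Bd_{\sigma(l)}$ over the pair equals
$$(A+B)\frac{d_i+d_j}2+\rho\,(A-B)\frac{d_i-d_j}2 .$$
This obeys the claimed bound, because $\frac12|d_i+d_j|+\frac12|d_i-d_j|=\max(|d_i|,|d_j|)\le1$. Finally, $Au_k+Bu_l$ is a convex combination of these pair averages. ∎

The next lemma compares both terms in that maximum with the mass that the threshold places on the gap.

**Lemma 2.** *Let $f$ be log-concave and $\mu$-log-Lipschitz, and let $K=\max(\mu,2\lambda)$. For $a<b$,*
$$|f(b)-f(a)|\le\mu\int_a^bf,\qquad (f(a)+f(b))\tanh(\lambda(b-a))\le K\int_a^bf .$$

*Proof.* The first bound holds because $|f'|\le\mu f$ almost everywhere.

For the second, put $L=b-a$ and $\gamma=|\log f(b)-\log f(a)|/L\le K$. On $[a,b]$, the function $\log f$ lies above its chord. Integrating the exponential of the chord gives
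$$\int_a^bf\ \ge\ (f(a)+f(b))\,\frac{\tanh(\gamma L/2)}{\gamma},$$
where the fraction is read as $L/2$ if $\gamma=0$. Since $\tanh(x)/x$ decreases for $x>0$, the fraction is at least $\tanh(KL/2)/K\ge\tanh(\lambda L)/K$. ∎

We combine the two lemmas in a form that can be reused.

**Lemma 3.** *Let $f$ be integrable, log-concave and $\mu$-log-Lipschitz. Let $\nu_1,\dots,\nu_n$ be independent with $\lambda$-log-Lipschitz densities, and put $K=\max(\mu,2\lambda)$. For $0\le k\le n$ define*
$$P_k(q)=\int f(z)\,\Pr\bigl[\,|\{i:q_i+\nu_i\ge z\}|=k\,\bigr]\,dz .$$
*Then $|\log P_k(q+d)-\log P_k(q)|\le K$ for all $d\in[-1,1]^n$. If $d\in[0,1]^n\cup[-1,0]^n$, the bound improves to $(\mu+K)/2$.*

*Proof.* We may assume $n\ge1$. Let $X_1(t)\ge\dots\ge X_n(t)$ be the sorted values of $q_i+td_i+\nu_i$, and set $X_0=\infty$ and $X_{n+1}=-\infty$. With $F(z)=\int_{-\infty}^zf$,
$$P(t):=P_k(q+td)=\mathbb E\bigl[F(X_k(t))-F(X_{k+1}(t))\bigr]>0 .$$
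Integrating $f(z\pm s)\ge e^{-\mu s}f(z)$ over $s>0$ gives
$$f(z)\le\mu\min\{F(z),\,F(\infty)-F(z)\}.\tag{3}$$
In particular, $f$ is bounded.

Almost surely the $n$ lines $t\mapsto q_i+td_i+\nu_i$ are distinct. Each $X_k(t)$ is then piecewise linear, and its slope is the $d_i$ of the query currently in position $k$. By Fubini's theorem and (2), $P$ is absolutely continuous, and for almost every $t$,
$$P'(t)=\mathbb E\bigl[f(X_k)\,u_k(X)-f(X_{k+1})\,u_{k+1}(X)\bigr].\tag{4}$$
Here $u$ is formed from the densities at time $t$, and a term with index $0$ or $n+1$ is omitted.

If $k\in\{0,n\}$, then (3) and $|u_j|\le1$ give $|P'|\le\mu P$. Otherwise, apply Lemma 1 with $l=k+1$, $A=f(X_k)$ and $B=-f(X_{k+1})$, and then Lemma 2. The integrand in (4) is at most $K\,(F(X_k)-F(X_{k+1}))$ in absolute value. Thus $|P'|\le KP$, and integrating over $t\in[0,1]$ proves the first claim.

For the second claim, write $d=\pm\frac12\mathbf 1+\frac12d'$ with $d'\in[-1,1]^n$. With the densities at time $t$ held fixed, the right side of (4) is linear in $d$. The direction $\mathbf 1$ has $u\equiv\mathbf 1$, so it contributes at most $\mu P$, by (3) and the first bound of Lemma 2. The direction $d'$ contributes at most $KP$. Hence $|P'|\le\frac12(\mu+K)P$. ∎

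*Proof of Theorem 1.* Apply Lemma 3 with $f$ the density of $\tilde\theta$, $\mu=\epsilon_1$ and $\lambda=\epsilon_2$. Then $P_k(q)=\Pr[N=k]$. ∎

**Remarks:** The setting $\epsilon_1=\epsilon_2=\epsilon/2$ of [3] gives an $\epsilon$-differentially private count. The setting $\epsilon_1=\epsilon/4$, $\epsilon_2=3\epsilon/4$ of [13], whose queries are monotone, gives $7\epsilon/8$. This does not repair the algorithms in those papers, which use the identities of the positive queries.

### 3.2 Privacy of the Halting Time

Run SVT with noise scales $1/\epsilon_1$ and $1/\epsilon_2$, but report only the index $\tau$ of the $c$-th positive answer. Set $\tau=\infty$ if there is none.

**Theorem 2.** *For every $c$ and every finite or infinite stream, $\tau$ is $(\max(\epsilon_1,\epsilon_2)+2\epsilon_2)$-differentially private.*

*Proof.* Let $f_0$ be the density of $\tilde\theta$, and let $c\le j<\infty$. We have $\tau=j$ exactly when query $j$ is positive and exactly $c-1$ earlier queries are positive. So $\Pr[\tau=j]$ is the quantity $P_{c-1}(q_1,\dots,q_{j-1})$ of Lemma 3, for the weight
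$$f(z)=f_0(z)\,\bar G(z-q_j).$$
This weight is integrable, log-concave and $(\epsilon_1+\epsilon_2)$-log-Lipschitz. Moving the first $j-1$ queries therefore changes the log-probability by at most $\max(\epsilon_1+\epsilon_2,2\epsilon_2)$. Moving $q_j$ changes $\log f$ by at most $\epsilon_2$ at every point. The sum of these is the stated bound.

For a finite stream, $\{\tau=\infty\}=\{N<c\}$ is covered by Theorem 1. For an infinite stream, it is a decreasing limit of such events. ∎

The AboveThreshold algorithm of [8], which is the case $c=1$, uses $\epsilon_1=\epsilon/2$ and $\epsilon_2=\epsilon/4$. The same noise thus gives $\epsilon$-differential privacy for every $c$.

### 3.3 Utility of the Count

By a union bound over the $n+1$ noise variables, with probability at least $1-\beta$,
$$|\{i:q_i\ge\theta+\alpha\}|\le N\le|\{i:q_i\ge\theta-\alpha\}|,\qquad \alpha=\frac{\log(2/\beta)}{\epsilon_1}+\frac{\log(2n/\beta)}{\epsilon_2}.$$
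This order of accuracy is not new in itself, since AboveThreshold attains it on the sorted true answers. What Theorem 1 adds is that one may publish the exact position of a noisy value among other noisy values. Section 5 uses this to obtain new accuracy guarantees.

## 4 Limits of the Guarantee

Let $\epsilon^*$ be the smallest privacy parameter, possibly infinite, that holds for the count over all $n$, all thresholds and all queries of sensitivity one.

**Theorem 3.**

*(a) For Algorithm 1, $\max(\epsilon_1,\epsilon_2)\le\epsilon^*\le\max(\epsilon_1,2\epsilon_2)$. Moreover, $\epsilon^*=\epsilon_1$ if and only if $\epsilon_1\ge2\epsilon_2$.*

*(b) Suppose the query noise instead has an everywhere positive log-concave density $g$. Then $\epsilon^*<\infty$ if and only if $\log g$ is Lipschitz.*

Both parts use two large blocks of queries that move in opposite directions.

**Lemma 4.** *Let the threshold noise be $\mathrm{Lap}(1/\epsilon_1)$, and let $g$ be positive and continuous. For $x,y\in\mathbb R$ and $s\in[0,1)$, put $A=\int_x^{x+1+s}g$ and $B=\int_{y-1+s}^{y}g$. Then*
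$$\epsilon^*\ \ge\ \epsilon_1s+\log\frac{g(x)/A+g(y)/B}{g(x+1+s)/A+g(y-1+s)/B}.$$

*Proof.* Assume $\epsilon^*<\infty$. Let $\theta=1$ and $p=B/(A+B)$. Give $\lfloor pn\rfloor$ queries the value $-x$ on $D$ and $-x-1$ on $D'$. Give the others the value $-y$ on $D$ and $-y+1$ on $D'$. By the law of large numbers, $N/n$ converges in distribution to $H_0(\tilde\theta)$ on $D$ and to $H_1(\tilde\theta)$ on $D'$, where
$$H_j(z)=p\,\bar G(z+x+j)+(1-p)\,\bar G(z+y-j).$$

Each $H_j$ is a $C^1$ bijection from $\mathbb R$ to $(0,1)$ with negative derivative. Let $f$ be the density of $\tilde\theta$. Then $H_j(\tilde\theta)$ has a continuous density on $(0,1)$, whose value at $H_j(z)$ is $f(z)/|H_j'(z)|$.

The privacy inequality holds for expectations of bounded nonnegative continuous functions of $N/n$. It therefore passes to the limit laws, and then to their densities at every point. Since $H_0(0)-H_1(s)=pA-(1-p)B=0$, we get
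$$\frac{f(s)}{|H_1'(s)|}\le e^{\epsilon^*}\frac{f(0)}{|H_0'(0)|}.$$
Now $f(s)/f(0)=e^{\epsilon_1s}$, and $|H_0'(0)|/|H_1'(s)|$ is the fraction in the statement. ∎

*Proof of Theorem 3.* (a) For Laplace noise and $x=y=0$, Lemma 4 reads
$$\epsilon^*\ge\epsilon_1s+\log\Bigl(1+\frac2{W(s)}\Bigr),\qquad W(s)=\frac1{e^{\epsilon_2(1+s)}-1}+\frac1{e^{\epsilon_2(1-s)}-1}.$$
At $s=0$ this bound equals $\epsilon_2$. At $s=1-\eta$, as $\eta\downarrow0$, it equals
$$\epsilon_1+(2\epsilon_2-\epsilon_1)\eta+O(\eta^2).$$
So $\epsilon^*\ge\epsilon_1$, with strict inequality when $\epsilon_1<2\epsilon_2$. Theorem 1 gives the remaining claims.

(b) If $\log g$ is Lipschitz, apply Lemma 3. Otherwise, by concavity, the slope of $\log g$ tends to $-\infty$ on the right or to $+\infty$ on the left.

In the first case, take $s=y=0$ and $x\to\infty$ in Lemma 4. Then $g(x)/A\to\infty$, while $g(x+1)/A\le1$ once $g$ is decreasing. In the second case, take $s=x=0$ and $y\to-\infty$. Then $g(y)/B\to\infty$, while eventually $g(y-1)/B\le1$. Either way, $\epsilon^*=\infty$. ∎

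**Remarks:** Both noises are needed, and they cannot simply be made integer-valued. Let $n$ be even and $\theta=0$. Let all queries equal $0$ on $D$, and let half of them become $1$ on $D'$.

- Without query noise, $N=n/2$ is possible on $D'$ but not on $D$.
- Without threshold noise, $N/n$ tends to different constants on $D$ and $D'$.
- If both noises are two-sided geometric, put $h(z)=\Pr[\nu_1\ge z]$. The two limit laws of $N/n$ are carried by the disjoint sets $\{h(z):z\in\mathbb Z\}$ and $\{(h(z)+h(z-1))/2:z\in\mathbb Z\}$.

In each case no privacy parameter works for all $n$.

Nor can two counts share one threshold. Take $\theta=0$, one block of $b$ queries with value $-M$, and another of $b$ queries with value $0$. Let $R(M)$ be the probability that their counts are $b$ and $0$ respectively. Since $\bar G(x)\le\frac12e^{-\epsilon_2x}$, with equality for $x\ge0$, dominated convergence gives
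$$e^{b\epsilon_2M}R(M)\longrightarrow\int f(z)\bigl(\tfrac12e^{-\epsilon_2z}G(z)\bigr)^b\,dz\in(0,\infty)\qquad(M\to\infty).$$
Hence $R(M)/R(M+1)\to e^{b\epsilon_2}$. This is a variant of the known counterexample [4, 14, 18].

### 4.1 Intuition

For large $n$, the count is essentially $nH(\tilde\theta)$, where $H$ is a decreasing function that depends on the data. It reports the noisy threshold on a distorted scale. One record shifts that scale by at most one unit. It also stretches the scale by at most a factor $e^{2\epsilon_2}$, because $-H'$ is a mixture of Laplace densities. The threshold noise hides a bounded shift and a bounded stretch.

Two counts report the same threshold on two scales. An observer can then eliminate the threshold and is left with nearly noiseless information about the data.

## 5 Ranking the Queries

Each noisy query can play the role of the threshold for all the others. Its count is then its rank.

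> **Algorithm 2: Noisy Ranking**
>
> **Input:** database $D$, queries $q_1,\dots,q_n$, parameter $\lambda$
>
> 1. $Y_i\gets q_i(D)+\mathrm{Lap}(1/\lambda)$, independently for each $i$
> 2. $r(i)\gets|\{j:Y_j\ge Y_i\}|$ for each $i$
> 3. Keep the permutation $r$ hidden, and answer *probes* of the form "what is $r(i)$?" or "what is $r^{-1}(k)$?"

**Theorem 4.** *For every $n$, Algorithm 2 has the following properties.*

*(a) The answer to any one probe is $3\lambda$-differentially private.*

*(b) The answers to any $m$ adaptively chosen probes are $4m\lambda$-differentially private.*

*(c) For any fixed set $S$ of $m$ queries and any $\delta\in(0,1)$, the vector $(r(i))_{i\in S}$ is $\bigl(8m\lambda^2+4\lambda\sqrt{2m\log(1/\delta)},\,\delta\bigr)$-differentially private.*

Parts (b) and (c) do not follow from (a) by composition, because all probes share the same noise. We instead use Lemma 1 to control every gap at once. The device of building a transport map from a flow goes back to Moser [15].

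**Lemma 5.** *Let $X$ and $X'$ be the sorted noisy answers of a set of queries on neighboring databases, under independent $\mathrm{Lap}(1/\lambda)$ noise. They can be coupled, together with a random increasing piecewise linear bijection $T:\mathbb R\to\mathbb R$, so that almost surely:*

- *$T(X_k)=X_k'$ for all $k$;*
- *$|T(z)-z|\le1$ for all $z$;*
- *every slope of $T$ lies in $[e^{-2\lambda},e^{2\lambda}]$.*

*Proof.* If there are no queries, take $T$ to be the identity. Otherwise, define $w_\sigma(x,t)$ and $u(x,t)$ by (1), using $g_i=g(\cdot-q_i-td_i)$. Then $p_t=\frac1{n!}\sum_\sigma w_\sigma(\cdot,t)$ is the density of the values $q_i+td_i+\nu_i$ listed in a uniformly random order. It is weakly continuous in $t$.

Each $w_\sigma$ is a fixed density translated at the constant velocity $(d_{\sigma(k)})_k$. Summing the corresponding transport equations over $\sigma$ gives
$$\partial_tp+\operatorname{div}(pu)=0.$$
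Each $\log w_\sigma$ is Lipschitz in $(x,t)$, and hence so is each ratio $w_\sigma/\sum_{\sigma'}w_{\sigma'}$. Thus $u$ is bounded and Lipschitz.

Draw $x(0)\sim p_0$ and solve $\dot x=u(x,t)$. By Fact 1, $x(1)\sim p_1$. Let $X$ and $X'$ be the sorted versions of $x(0)$ and $x(1)$.

Since $|u_k|\le1$, each coordinate moves by at most one. Lemma 1 with $A=1$ and $B=-1$ gives
$$|\dot x_k-\dot x_l|\le2\tanh(\lambda|x_k-x_l|)\le2\lambda|x_k-x_l| .$$
The initial coordinates are almost surely distinct. By Gronwall's inequality they never cross, and each pairwise distance changes by a factor in $[e^{-2\lambda},e^{2\lambda}]$. Let $T$ interpolate linearly between the points $(X_k,X_k')$, with slope one outside their range. ∎

*Proof of Theorem 4.* (a) The probability $\Pr[r(i)=k]$ is the quantity $P_{k-1}$ of Lemma 3 for the other $n-1$ queries, with $f$ the density of $Y_i$. Moving those queries changes its logarithm by at most $2\lambda$. Moving $q_i$ changes $\log f$ by at most $\lambda$. Every outcome of either kind of probe is an event $\{r(i)=k\}$.

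(b), (c) Fix $S$, apply Lemma 5 to the queries outside $S$, and condition on $(X,X',T)$. For $i\in S$, let $Y_i$ and $Y_i'$ be the noisy answers on $D$ and $D'$, drawn independently of this coupling.

Since $T$ is increasing, applying it to all noisy values on $D$ changes no rank. So the ranks of $S$ on $D$ and on $D'$ are obtained by applying one function, determined by $X'$, to $(T(Y_i))_{i\in S}$ and to $(Y_i')_{i\in S}$ respectively.

Both vectors have independent coordinates. At the point $T(z)$, their $i$-th coordinates have densities
$$\frac{g(z-q_i)}{T'(z)}\qquad\text{and}\qquad g(T(z)-q_i-d_i).$$
The two arguments of $g$ differ by at most $2$, and $|\log T'|\le2\lambda$. The densities are therefore within a factor $e^{4\lambda}$ of each other.

Applying Fact 2 and averaging over the coupling proves (c). Multiplying the density bounds and averaging shows that the probability of any event
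$$\{r(i)=k_i\text{ for all }i\in S\}$$
changes by a factor of at most $e^{4\lambda|S|}$. Once the analyst's coins are fixed, each possible transcript of $m$ probes is such an event with $|S|\le m$. This proves (b). ∎

**Remarks:** The choice of noise matters here too. With Gumbel noise, the ranking is that of the repeated exponential mechanism [6]. Suppose one query has weight $1$ and the other $n-1$ have weight $w$. The first is ranked last with probability
$$\prod_{j=1}^{n-1}\frac{jw}{jw+1}\sim(n-1)!\,w^{n-1}\qquad(w\to0).$$
Raising its score by one replaces $w$ by $we^{-\lambda}$. So a single probe costs at least $(n-1)\lambda$.

**Permutation $p$-values:** Kim and Schrab [12] compute a test statistic on the data and on $B$ random permutations of the data. Each of these values has sensitivity $\Delta$. They add Laplace noise of scale $2\Delta/\epsilon$ to all $B+1$ values and form $\hat p=r(0)/(B+1)$, where $r(0)$ is the noisy rank of the original statistic. This is a valid $p$-value at any noise scale, because the noisy values are exchangeable under the null hypothesis.

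Their $\epsilon$-differentially private test releases only whether $\hat p$ is at most a level chosen in advance. The private $p$-value that they obtain by composition needs scale $(B+1)\Delta/\epsilon$.

**Corollary 1.** *With noise of scale $3\Delta/\epsilon$, the value $\hat p$ itself is $\epsilon$-differentially private for every $B$. With the noise of [12], it is $\frac32\epsilon$-differentially private.*

*Proof.* Condition on the permutations and apply Theorem 4(a). That proof uses only the sensitivity bound, so it also applies to the replace-one neighbors of [12]. ∎

**Rankings and Coalitions:** Suppose $n$ contestants are scored on private data, such as votes, and must be assigned $n$ distinct places. Each is told only their own place, but some may compare notes.

**Definition 3.** An algorithm that outputs a permutation $r$ is *$\epsilon$-private against coalitions of size $m$* if $(r(i))_{i\in S}$ is $\epsilon$-differentially private whenever $|S|\le m$. A ranking has *error at most $\alpha$* on $D$ if $r(i)<r(j)$ implies $q_i(D)\ge q_j(D)-\alpha$.

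For $m=1$ this is the analogue of the marginal differential privacy of Kannan et al. [11]. For $m=n$ it is ordinary differential privacy.

**Theorem 5.** *Algorithm 2 with $\lambda=\epsilon/(4m)$ is $\epsilon$-private against coalitions of size $m$. With probability at least $1-\beta$, its error is at most*
$$\frac{8m\log(n/\beta)}\epsilon .$$
*Conversely, there are $n$ counting queries with the following property. If an algorithm is $\epsilon$-private against coalitions of size $m$, and on every database has error at most $\alpha$ with probability at least $1/2$, then*
$$\alpha\ge\frac{m\log(n/m)-\log2}{\epsilon}-1 .$$

*Proof.* Privacy follows from Theorem 4(b). With probability at least $1-\beta$, every noise term is at most $\log(n/\beta)/\lambda$ in absolute value, which gives the error bound.

The converse is a standard packing argument [10]. Let records be subsets of $\{1,\dots,n\}$, and let $q_i$ count the records containing $i$. Put $L=\lfloor\alpha\rfloor+1$. For $|S|=m$, let $E_S$ be the event that $S$ occupies the top $m$ places.

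On the database consisting of $L$ copies of $S$, error at most $\alpha$ forces $E_S$. This event depends only on the ranks of $S$. Removing the $L$ records one at a time shows that $\Pr[E_S]\ge e^{-\epsilon L}/2$ on the empty database. The events $E_S$ are disjoint, so $\binom nm e^{-\epsilon L}\le2$. Now use $\binom nm\ge(n/m)^m$ and $\alpha\ge L-1$. ∎

**Discussion:** For $\epsilon\le1$, large $n$ and $m\le n^{0.99}$, the optimal error is therefore $\Theta(m\log n/\epsilon)$, and sorting with Laplace noise attains it. The guarantee of one run also degrades gradually: a coalition of any size $m'$ incurs a loss of at most $4m'\lambda$. Under $(\epsilon,\delta)$-differential privacy, with $\epsilon\le1$ and $\delta\le1/2$, Theorem 4(c) gives error $O\bigl(\sqrt{m\log(1/\delta)}\,\log(n/\beta)/\epsilon\bigr)$.

## 6 Conclusion

GPTT fails to be private because its answers are attached to their queries. The number of positive answers is private, at a cost that depends neither on that number nor on the number of queries. The reason is that the gaps between sorted Laplace-perturbed values can be coupled to change by a bounded factor, even when every query moves. The same property makes the halting time of SVT private for every cutoff, and a noisy ranking private at every position.

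Two questions remain open. We have not determined the exact privacy parameter of the count when $\epsilon_1<2\epsilon_2$. We also do not know whether the $\sqrt m$ bound of Theorem 4(c) extends to adaptive probes.
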